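# Weak convergence of resolvent iterations for two accretive operators: the exact condition on the indexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration formed from the resolvents $J^A_{r_n}$ and $J^B_{s_n}$ of two m-accretive operators with a common zero. We prove that it converges weakly in every uniformly convex Banach space, for all such operators and all weights, if and only if both index sequences are bounded away from zero. Sufficiency requires neither Opial's property nor differentiability of the norm. Necessity already holds for subdifferentials in $\ell^2$, and no divergence condition of Brézis–Lions type on the parameters restores convergence.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A\subset E\times E$ is accretive if
$$\|x_1-x_2\|\le\|x_1-x_2+r(y_1-y_2)\|\qquad(y_i\in Ax_i,\ r>0),$$
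and m-accretive if, in addition, $I+rA$ is onto for every $r>0$. In that case its resolvent of index $r$, $J_r^A=(I+rA)^{-1}$, is a nonexpansive mapping of $E$ with fixed point set $A^{-1}(0)$.

Suppose that $A$ has a zero. In Hilbert space, Rockafellar [20] proved that the proximal iterates $x_{n+1}=J^A_{r_n}x_n$ converge weakly to a zero when $\inf r_n>0$. Brézis and Lions [4] showed that $\sum r_n^2=\infty$ is enough, and that $\sum r_n=\infty$ is enough for a subdifferential. In uniformly convex spaces, the standard weak convergence theorems assume Opial's property [17], a Fréchet differentiable norm [19], or the Kadec–Klee property of the dual [13].

To find a common zero of two m-accretive operators, Wang, Chebbi and Xu [21] proposed the algorithm
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[\beta_nJ^A_{r_n}x_n+(1-\beta_n)J^B_{s_n}x_n\big],\tag{1.1}$$
in which the indexes $r_n$ and $s_n$ may differ. Their main theorem gives weak convergence in a uniformly convex space under three further hypotheses:

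- the space has Opial's property or a Fréchet differentiable norm;
- the weights $\alpha_n,\beta_n$ stay in a compact subset of $(0,1)$;
- the indexes stay in a compact subset of $(0,\infty)$, or both tend to infinity.

We show that exactly one part of these hypotheses has to be kept. Let $\alpha_n,\beta_n\in[0,1]$ be arbitrary, assume $A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, and put
$$\lambda_n=(1-\alpha_n)\beta_n,\qquad \mu_n=(1-\alpha_n)(1-\beta_n).$$

1. If $\inf r_n>0$ and $\inf s_n>0$, then (1.1) converges weakly in every uniformly convex space. The limit is a common zero if $\sum\lambda_n=\sum\mu_n=\infty$ (Theorem 3.2).
2. For every other pair of index sequences, there are two subdifferentials on $\ell^2$ and weights for which (1.1) does not converge weakly. If $\sum p_n$ and $\sum q_n$ are given divergent series of nonnegative terms, the weights can be chosen with $\sum\lambda_np_n=\sum\mu_nq_n=\infty$ (Theorem 4.2).

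Thus the Brézis–Lions theorem does not extend to two operators with free weights, however slowly the indexes vanish. The classification concerns all weights at once. We do not determine which vanishing indexes are admissible for one fixed sequence of weights.

We also show that, once indexes may vanish, the geometry of the space does matter. In a uniformly convex space isomorphic to $\ell^2$, (1.1) can diverge weakly although all its weak cluster points are common zeros (Theorem 4.4). By [21, Lemma 3.2], this is impossible under Opial's property or Fréchet differentiability.

Divergence of the series of weights is the condition used by Aharoni and Censor [1] for projections in finite dimensions. Weights in $\{0,1\}$ give unrestricted products. These were studied for linear contractions in [2, 10, 16], and for nonlinear mappings by Bruck [7], by Dye and Reich [12] in Hilbert space, and by Dye, Kuczumow, Lin and Reich [11] in spaces with Opial's property. Our use of the times at which the iteration changes operator comes from this literature. The new tool is Lemma 3.1, which compares two weak cluster points using uniform convexity alone, even when they are not known to be common zeros.

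The counterexamples use Pierra's product space [18]. They also use two devices from the theory of divergent products of projections (see [7, 15]): moving a vector by projections through small angles, and imitating many projections on widely separated time scales.

Section 2 collects the tools. Section 3 proves convergence, and Section 4 treats indexes that are not bounded away from zero.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and say that $T$ *moves* $x$ by $\|Tx-x\|$. A composition of nonexpansive mappings moves $x$ by at most the sum of the amounts by which its factors move $x$. In this section and the next, $E$ is uniformly convex.

The resolvent identity [3] reads $J_rx=J_c\big(\frac crx+(1-\frac cr)J_rx\big)$. For $r\ge c>0$ it gives $\|J_rx-J_cx\|\le(1-\frac cr)\|x-J_rx\|$, and hence
$$\tfrac12\|x-J_cx\|\le\|x-J_rx\|\le\tfrac rc\|x-J_cx\|.\tag{2.1}$$

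**Lemma 2.1.** *For each $M>0$ there is a strictly increasing function $g$ with $g(0)=0$ such that*
$$\|J^A_rx-p\|^2\le\|x-p\|^2-g(\|x-J^A_rx\|)$$
*whenever $A$ is m-accretive, $p\in A^{-1}(0)$, $r>0$ and $\|x-p\|\le M$.*

*Proof.* The resolvent identity with $c=r/2$ gives $\|J_rx-p\|\le\|\frac12(x+J_rx)-p\|$. Now apply Xu's inequality [22], $\|\frac12(u+v)\|^2\le\frac12\|u\|^2+\frac12\|v\|^2-\frac12g(\|u-v\|)$, which holds on the ball of radius $M$ for a suitable $g$. ∎

**Lemma 2.2** ([5, 6]). *Let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive.*

(i) *If $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

(ii) *For each $M>0$ there is a continuous strictly increasing function $\gamma$, independent of $T$, with $\gamma(0)=0$ and*
$$\gamma\big(\|T(tx+(1-t)y)-tTx-(1-t)Ty\|\big)\le\|x-y\|-\|Tx-Ty\|$$
*for $t\in[0,1]$ and $x,y\in C$ with $\|x-y\|\le M$.*

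Induction on (ii) shows that if $T$ moves each of a fixed number of points in a fixed ball sufficiently little, then it moves every point of their convex hull by at most a prescribed amount.

**Lemma 2.3.** (i) *Every bounded sequence has a subsequence $(u_n)$ such that, for all $l$ and all scalars $a_1,\dots,a_l$, the limit*
$$N(a_1,\dots,a_l)=\lim\|a_1u_{n_1}+\dots+a_lu_{n_l}\|\qquad(n_1<\dots<n_l,\ n_1\to\infty)$$
*exists.*

(ii) *Every weakly null sequence has a subsequence in which the mean of any $k$ terms with distinct subscripts has norm at most $\delta_k$, where $\delta_k\to0$.*

Part (i) is due to Brunel and Sucheston [9]. For (ii), pass to a subsequence that either has summable norms or is basic and bounded away from zero. In the second case it satisfies an upper $\ell^p$ estimate for some $p>1$, by [14].

**Lemma 2.4.** *For each $\eta>0$ there is $\nu$ such that any $2\nu$ functionals in the unit ball of $E^*$ can be split into two groups of size $\nu$ whose means differ by at most $\eta$ in norm.*

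*Proof.* Since $E^*$ is uniformly smooth, there is $L$ such that $\min_\pm\|f\pm h\|\le\|f\|+\eta/2$ whenever $\|f\|\ge L$ and $\|h\|\le2$. Choosing signs successively, we obtain
$$\Big\|\sum_{j=1}^\nu\pm(\varphi_{2j}-\varphi_{2j-1})\Big\|\le L+2+\nu\eta/2.$$
Divide by $\nu$ and take $\nu$ large. ∎

## 3. The algorithm and its convergence

**Lemma 3.1.** *Let $C\subset E$ be closed and convex, and let $W_n:C\to C$ be nonexpansive mappings with a common fixed point $p$. Let $u_n\in C$ and $v_n=W_nu_n$. Suppose that*
$$u_n\rightharpoonup q,\qquad v_n\rightharpoonup p,\qquad\|u_n-p\|-\|v_n-p\|\to0,$$
*and that*
$$\lim_{j\to\infty}\|W_nu_j-u_j\|=0\quad\text{for each fixed }n.\tag{3.1}$$
*Then $q=p$.*

*Proof.* Suppose not. After translating and rescaling, $p=0$ and $\|q\|=1$. Let $M=\sup\|u_n\|$. The hypotheses pass to subsequences, so we may assume that Lemma 2.3(i) holds for $(u_n)$, and that Lemma 2.3(ii) holds for $(u_n-q)$ and $(v_n)$.

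*Step 1: a sequence of directional derivatives.* Write $\mathbf 1_k$ for a string of $k$ ones, and put $\sigma_k=N(\mathbf 1_k)$. Then $|\sigma_k/k-1|\le\delta_k$. Hence there is an infinite set $\mathcal K$ of integers along which $\limsup(\sigma_{k+1}-\sigma_k)\le1$.

For $m\ge0$, the function
$$D(m,k,L)=N(-\mathbf 1_m,L\mathbf 1_k)-L\sigma_k$$
is convex in $L\ge0$ and bounded in absolute value by $mM$. It therefore has a limit $D(m,k)$ as $L\to\infty$. Thinning $\mathcal K$, we may assume that $D(m,k)\to D_m$ along $\mathcal K$ for every $m$. Clearly $D_0=0$.

Let $m\ge1$. If $w$ is a sum of $m$ of the $u_n$ and $z$ is a sum of $k$ later ones, then
$$Lz-w=(L-m/k)z+m(z/k-w/m).$$
This gives $D(m,k)\le-m\sigma_k/k+m(\delta_k+\delta_m)$. Hence $D_m\le-m(1-\delta_m)$, which is negative for large $m$. We obtain a contradiction by proving that
$$D_{m+1}\ge D_m\qquad(m\ge0).\tag{3.2}$$

*Step 2: choice of vectors.* Fix $m$ and $\eta>0$, and take $\nu$ from Lemma 2.4. Let $0<\varepsilon<1$. The constants in $O(\varepsilon)$ below depend only on $m,\nu,M$.

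Choose $k\in\mathcal K$, and then $L\ge\nu m+1$, such that $\delta_k\le\varepsilon$, $\sigma_{k+1}-\sigma_k\le1+\varepsilon$, and
$$|D(l,k,L')-D_l|\le\varepsilon\qquad(l=m,m+1;\ L'\ge L/2).$$
By the triangle inequality,
$$N(\mathbf 1_{\nu m},L\mathbf 1_k)\le\nu m\,\sigma_{k+1}+(L-\nu m)\sigma_k\le L\sigma_k+\nu m(1+\varepsilon).\tag{3.3}$$
Put $\tau=(2Lk+\nu m+1)^{-1}$ and $V_ix=\tau^{-1}W_i(\tau x)$. The mappings $V_i$ are nonexpansive on $\tau^{-1}C$. By Lemma 2.2(ii), $V_iu_i-v_i\to0$.

Choose a set $I$ of $8\nu k+1$ subscripts so large that two conditions hold. First, $\|V_iu_i-v_i\|\le\varepsilon$ for $i\in I$. Second, from $\min I$ onward, the norms that define
$$N(-\mathbf 1_m,L\mathbf 1_k),\quad N(-\mathbf 1_m,\tfrac L2\mathbf 1_k),\quad N(-\mathbf 1_{m+1},L\mathbf 1_k),\quad N(\mathbf 1_{\nu m},L\mathbf 1_k)$$
are within $\varepsilon$ of these limits.

Beyond $I$, choose $G=2\nu(8k+1)$ disjoint sets $I_1,\dots,I_G$ of $m$ subscripts each. Beyond these, choose a set $I_*$ of $k$ subscripts. By (3.1) and the remark after Lemma 2.2, they can be taken so far out that the following holds.

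$(*)$ For $i\in I$, $V_i$ moves by at most $\varepsilon$ every nonnegative combination of the $u_n$, $n\in I_1\cup\dots\cup I_G\cup I_*$, whose coefficients have sum at most $1/\tau$.

Set
$$w_l=\sum_{n\in I_l}u_n,\qquad\zeta=L\sum_{n\in I_*}u_n.$$

*Step 3: choice of functionals.* Take $\varphi_l\in E^*$ of norm one with $\varphi_l(\zeta-w_l)=\|\zeta-w_l\|$. Then
$$\tfrac12\varphi_l(\zeta)\ge\|\zeta-w_l\|-\|\tfrac12\zeta-w_l\|\ge\tfrac12L\sigma_k-O(\varepsilon).$$
Since $\|\zeta/(Lk)-q\|\le\varepsilon$, we get
$$\varphi_l(\zeta)\ge L\sigma_k-O(\varepsilon),\qquad\varphi_l(q)\ge1-O(\varepsilon).\tag{3.4}$$

Call $n$ *exceptional* for $\varphi_l$ if $|\varphi_l(u_n-q)|>\varepsilon$ or $|\varphi_l(v_n)|>\varepsilon$. Because $\delta_k\le\varepsilon$, each $\varphi_l$ has at most $4k$ exceptional subscripts.

Form a graph on $\{1,\dots,G\}$ by joining $l\ne l'$ when $I_{l'}$ contains a subscript exceptional for $\varphi_l$, or conversely. Any $h$ vertices span at most $4kh$ edges, so every subgraph has a vertex of degree at most $8k$. Greedy selection therefore gives $2\nu$ pairwise nonadjacent vertices.

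Choose $i\in I$ that is exceptional for none of the corresponding $2\nu$ functionals. By Lemma 2.4, split these vertices into sets $\Lambda,\Lambda'$ of size $\nu$ so that the means $\varphi$ of $(\varphi_l)_{l\in\Lambda}$ and $\psi$ of $(\varphi_l)_{l\in\Lambda'}$ satisfy $\|\varphi-\psi\|\le\eta$.

*Step 4: two applications of nonexpansiveness.* Put
$$w=\sum_{l\in\Lambda}w_l,\qquad x=u_i+w+\zeta,\qquad d=V_ix-(w+\zeta).$$
Here $\tau x\in C$, and $\|d\|\le M+1$ by $(*)$. Comparing $x$ with $u_i$ and using (3.3), we find
$$\|w+\zeta+d-v_i\|\le\|w+\zeta\|+\varepsilon\le L\sigma_k+\nu m+O(\varepsilon).$$
By (3.4) and the choices in Step 3,
$$\psi(\zeta)\ge L\sigma_k-O(\varepsilon),\qquad\psi(w)\ge\nu m-O(\varepsilon),\qquad|\psi(v_i)|\le\varepsilon.$$
Hence $\psi(d)\le O(\varepsilon)$. Since $\|\varphi-\psi\|\le\eta$, some $l\in\Lambda$ satisfies
$$\varphi_l(d)\le\eta(M+1)+O(\varepsilon).$$

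Now compare $x$ with $x'=2\zeta+w-w_l$, to which $(*)$ applies:
$$\|\zeta-w_l-d\|=\|x'-V_ix\|\le\|x'-x\|+\varepsilon=\|\zeta-w_l-u_i\|+\varepsilon.$$
The left side is at least $\|\zeta-w_l\|-\varphi_l(d)$. Subtracting $L\sigma_k$ gives
$$D_m\le D_{m+1}+\eta(M+1)+O(\varepsilon).$$
Letting $\varepsilon\to0$ and then $\eta\to0$ proves (3.2). ∎

**Theorem 3.2.** *Let $A,B$ be m-accretive operators with a common zero in a uniformly convex Banach space $E$. Suppose that $r_n,s_n\ge c>0$. Then, for all $\alpha_n,\beta_n\in[0,1]$ and $x_0\in E$, the sequence (1.1) converges weakly. Its limit is a zero of $A$ if $\sum\lambda_n=\infty$, and a zero of $B$ if $\sum\mu_n=\infty$.*

*Proof.* Write (1.1) as $x_{n+1}=T_nx_n$, and put
$$T_n^A=(1-\lambda_n)I+\lambda_nJ^A_{r_n},\qquad W^A_{n,m}=T^A_{m-1}\cdots T^A_n,\qquad W^A_{n,n}=I.$$
For each common zero $p$, the sequence $\|x_n-p\|$ is nonincreasing. Hence the quantities
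$$d_n^A=\|x_n-J^A_{r_n}x_n\|,\qquad d^B_n=\|x_n-J^B_{s_n}x_n\|$$
are bounded by a constant $M$, and
$$\|x_{n+1}-x_n\|\le M(\lambda_n+\mu_n),\qquad\|x_m-W^A_{n,m}x_n\|\le M\sum_{n\le l<m}\mu_l.\tag{3.5}$$
Convexity of the squared norm and Lemma 2.1 give
$$\sum_n\big(\lambda_ng(d^A_n)+\mu_ng(d^B_n)\big)<\infty.\tag{3.6}$$
In particular, $\|x_{n+1}-x_n\|\le\lambda_nd_n^A+\mu_nd_n^B\to0$.

Define the 1-Lipschitz functions
$$a(x)=\tfrac12\|x-J_c^Ax\|,\qquad b(x)=\tfrac12\|x-J_c^Bx\|.$$
By (2.1) and (3.6), for every $\varepsilon>0$,
$$\sum_{n:\,a(x_n)\ge\varepsilon}\lambda_n<\infty,\qquad\sum_{n:\,b(x_n)\ge\varepsilon}\mu_n<\infty.\tag{3.7}$$
In Steps 1–4 we assume that $\sum\lambda_n=\sum\mu_n=\infty$.

*Step 1: $h_n:=\min\{a(x_n),b(x_n)\}\to0$.* Given $\varepsilon$ and $n$, let $m\ge n$ be the first time with $h_m<\varepsilon$. It exists by (3.7). Then
$$h_n\le\varepsilon+M\sum_{n\le l<m}(\lambda_l+\mu_l).$$
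The last sum involves only times with $h_l\ge\varepsilon$, so by (3.7) it tends to zero as $n\to\infty$.

*Step 2: reaching good times.* Call a sequence $m_j\to\infty$ *good* if $a(x_{m_j})+b(x_{m_j})\to0$. We claim that if $n_j\to\infty$ and $a(x_{n_j})\to0$, then there is a good sequence $m_j\ge n_j$ with
$$\sum_{n_j\le n<m_j}\mu_n\to0.\tag{3.8}$$
Choose $\varepsilon_j\to0$ so slowly that $\sup_{n\ge n_j}h_n<\varepsilon_j$ and
$$\sum\{\mu_n:\ n\ge n_j,\ b(x_n)\ge\varepsilon_j\}\to0.$$
Let $m_j\ge n_j$ be the first time with $b(x_{m_j})<\varepsilon_j$. Then (3.8) holds. If $m_j>n_j$, then $b(x_{m_j-1})\ge\varepsilon_j$, so $a(x_{m_j-1})<\varepsilon_j$. Since $x_{n+1}-x_n\to0$, the sequence $(m_j)$ is good.

The same argument applies with $A$ and $B$ interchanged. By Step 1, good sequences therefore exist.

*Step 3: all good sequences have the same weak limit.* Suppose that $x_{n_j}\rightharpoonup q$ and $x_{m_j}\rightharpoonup p$ along good sequences. We may assume $n_j<m_j$. By Lemma 2.2(i), $p$ is a common zero, so $\|x_n-p\|$ converges.

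Apply Lemma 3.1 with $u_j=x_{n_j}$ and $W_j=T_{m_j-1}\cdots T_{n_j}$. Condition (3.1) holds because, by (2.1), each fixed $T_n$ moves $u_j$ by an amount tending to zero. Thus $q=p$. By reflexivity, $x_n$ converges weakly to this common zero $p$ along every good sequence.

*Step 4: the other cluster points.* Let $x_{n_j}\rightharpoonup q$. By Step 1 and symmetry, we may pass to a subsequence and assume that $a(x_{n_j})\to0$. Take $m_j$ from Step 2, and set
$$u_j=x_{n_j},\qquad W_j=W^A_{n_j,m_j},\qquad v_j=W_ju_j.$$
By (3.5) and (3.8), $v_j-x_{m_j}\to0$. Hence $v_j\rightharpoonup p$ and $\|u_j-p\|-\|v_j-p\|\to0$. Each $W_j$ fixes $p$ and involves only resolvents of $A$, so (3.1) follows from $a(u_j)\to0$. Lemma 3.1 gives $q=p$. Consequently $x_n\rightharpoonup p$.

*Step 5: summable weights.* If both series converge, then $(x_n)$ converges in norm by (3.5). Suppose that $\sum\lambda_n=\infty$ and $\sum\mu_n<\infty$; the remaining case is symmetric.

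For fixed $n$, the sequence $(W^A_{n,m}x_n)_{m\ge n}$ has the form (1.1), with $B=A$, equal indexes, and both resolvents weighted by $\lambda_m/2$. By Steps 1–4 it converges weakly to some $z_n\in A^{-1}(0)$. By (3.5), $(z_n)$ is a Cauchy sequence and $(x_m)$ converges weakly to its limit, which lies in $A^{-1}(0)$. ∎

**Remark 3.3.** The conditions for the limit to be a zero are sharp. If $\sum\lambda_n<\infty$, take $A=I$, $B=0$ and $x_0\ne0$. Then $x_{n+1}=(1-\lambda_nr_n/(1+r_n))x_n$ has a nonzero limit.

Lemma 3.1 also applies to unrestricted products. Following [8], a nonexpansive mapping $T$ is *strongly nonexpansive* if $(x_n-y_n)-(Tx_n-Ty_n)\to0$ whenever $(x_n-y_n)$ is bounded and $\|x_n-y_n\|-\|Tx_n-Ty_n\|\to0$. Sunny nonexpansive retractions in uniformly convex spaces are examples.

**Corollary 3.4.** *Let $S_1,\dots,S_k$ be strongly nonexpansive self-mappings of a closed convex subset of a uniformly convex space, with a common fixed point. Suppose that $k=2$, or that $k=3$ and $S_i^2=S_i$ for each $i$. If every mapping is used infinitely often, then $x_{n+1}=S_{i_n}x_n$ converges weakly to a common fixed point.*

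*Proof.* If $k=3$, delete repetitions so that $i_{n+1}\ne i_n$. Strong nonexpansiveness gives $x_{n+1}-x_n\to0$. Hence $S_{i_{n+l}}x_n-x_n\to0$ for each fixed $l\ge0$.

Call $n$ good if $i_n,\dots,i_{n+k-1}$ are distinct. There are infinitely many good times. As in Step 3 above, $x_n$ converges weakly along them to a common fixed point $p$.

From time $n$ up to the first good time $m\ge n$, only mappings with subscripts in $\{i_n,\dots,i_{n+k-2}\}$ are used. Given $x_{n_j}\rightharpoonup q$, pass to a subsequence on which this set is constant. Lemma 3.1, applied to the products leading from $n_j$ to the next good time, gives $q=p$. ∎

## 4. Indexes that are not bounded away from zero

By symmetry we may assume that $\inf r_n=0$. The sequence $(s_n)$ is arbitrary. We first show that (1.1) can then imitate any sequence of linear contractive projections.

Let $S_1,S_2,\dots$ be linear projections of norm at most one on a Banach space $X$. Put $S_0=I$, and let positive numbers $\eta_k$ be given. Starting from $\varepsilon_1=1/4$, choose integers $N_k\ge1$ and numbers $\varepsilon_{k+1}>0$ successively so that
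$$\rho_k^{N_k}\le\eta_k,\quad\text{where }\rho_k=\tfrac14\big(3+\sqrt{1-\varepsilon_k}\big),\qquad\varepsilon_{k+1}\le\tfrac12\min\{\varepsilon_k,(\eta_k/N_k)^2\}.$$
Then $\sum_{j>k}\varepsilon_j\le(\eta_k/N_k)^2$. Put $\varepsilon_0=1-\sum_{j\ge1}\varepsilon_j$.

Give $\Omega=\{0,1,2,\dots\}$ the probabilities $\varepsilon_j$, and let $E=L^2(\Omega;X)$. We identify $X$ with the constant functions. The mean $Pf=\sum_j\varepsilon_jf(j)$ is a contractive projection of $E$ onto $X$.

For positive numbers $\omega_j$ to be chosen, with $\omega_0=1$, define
$$(Af)(j)=\omega_j(I-S_j)f(j),\qquad B=\{(f,h):Pf=f,\ Ph=0\},$$
where $A$ has its maximal domain. Their resolvents are
$$(J_r^Af)(j)=S_jf(j)+\frac{(I-S_j)f(j)}{1+r\omega_j},\qquad J_s^B=P.$$
These are everywhere defined contractions, so $A$ and $B$ are linear and m-accretive, with $B$ multivalued. Their common zeros are the constants fixed by every $S_j$.

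Take $\alpha_n=1/2$ for all $n$. We define successive finite intervals of time, called *stages*. Stage $k$ may begin at any time after stage $k-1$ has ended. It lasts until $N_k$ times $n$ have occurred with
$$r_n\omega_j\le\eta_k/N_k\qquad(j<k).$$
This is possible because $\liminf r_n=0$. Call these times *active*. Set $\beta_n=1/2$ at the active times and $\beta_n=0$ at the other times of the stage. Finally, choose $\omega_k$ so that $r_n\omega_k\ge N_k/\eta_k$ at the active times of stage $k$.

**Lemma 4.1.** *Start (1.1) from $x\in X$ at the beginning of stage $k$. Every iterate during the stage is within $\eta_k\|x\|+\|x-S_kx\|$ of $S_kx$. The iterate at its end is within $3\eta_k\|x\|$ of $S_kx$.*

*Proof.* We may assume $\|x\|=1$. No step increases $\sup_j\|f(j)\|$, so this supremum is at most one for every iterate $f$.

Let $Q_k$ apply $S_k$ at the coordinate $k$ and the identity elsewhere. At an active time, $J^A_{r_n}f-Q_kf$ has norm at most $2\eta_k/N_k$ at each coordinate $j\le k$, and at most $2$ at the others. Therefore
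$$\|J^A_{r_n}f-Q_kf\|\le4\eta_k/N_k.$$
Replacing every active step by the contraction $U_k=\frac12I+\frac14Q_k+\frac14P$ thus changes each iterate by at most $\eta_k$.

The modified steps are $U_k$ and $\frac12(I+P)$. Both fix the constant $S_kx$. Put $v=x-S_kx$, so that $\|v\|\le2$ and $S_kv=0$. On functions $\theta(\cdot)v$ with $\theta\in L^2(\Omega)$, the modified steps act on $\theta$ by
$$\tfrac12I+\tfrac14(P+M_k)\qquad\text{and}\qquad\tfrac12(I+P),$$
where $M_k$ is multiplication by the indicator of $\Omega\setminus\{k\}$.

On $L^2(\Omega)$, both $P$ and $M_k$ are orthogonal projections, so
$$\|P+M_k\|\le1+\|M_kP\|=1+\sqrt{1-\varepsilon_k}.$$
The two scalar operators therefore have norms at most $\rho_k$ and $1$. The component along $v$ never increases in norm, and at the end of the stage its norm is at most $2\rho_k^{N_k}\le2\eta_k$. ∎

**Theorem 4.2.** *Suppose that $\inf r_n=0$, and let $\sum p_n$ and $\sum q_n$ be divergent series of nonnegative terms. There exist a positive self-adjoint operator $A$ on $\ell^2$, the normal cone $B$ of a closed subspace, a point $x_0$, and weights $\alpha_n=\frac12$, $\beta_n\in\{0,\frac12,1\}$, such that*
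$$\sum\lambda_np_n=\sum\mu_nq_n=\infty$$
*and (1.1) does not converge weakly. Both operators are subdifferentials, and $0$ is a common zero.*

*Proof.* Let $X$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$. Consider the successive quarter turns
$$e_1\to e_0\to e_2\to e_0\to e_3\to\cdots.$$
Divide the $m$th turn, from $u$ to $v$, into $2^m$ equal angles. For each resulting angle $t\in(0,\pi/2]$, take the orthogonal projection onto $\{-\sin t\,u+\cos t\,v\}^\perp$. List all these projections in order as $S_1,S_2,\dots$, and put $z_0=e_1$, $z_k=S_kz_{k-1}$.

Each projection advances $z_k$ through one small angle and multiplies its norm by the cosine of that angle. Hence
$$\|z_k\|\ge\kappa:=\prod_{m\ge1}\cos^{2^m}\!\big(\pi/2^{m+1}\big)>0.$$
Thus $\langle z_k,e_0\rangle$ is infinitely often zero and infinitely often at least $\kappa$.

Apply the construction with $3\sum\eta_k\le\kappa/8$. Then $E$ is isometric to $\ell^2$, $A$ is positive and self-adjoint, and $B$ is the normal cone of the constants.

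The function $f_k(j)=S_jz_k$ is a zero of $A$. When stage $k$ completes the turn into $e_l$, $l\ge2$, the vector $z_k$ is fixed by all projections belonging to earlier turns. Along these values of $k$, therefore,
$$\|z_k-f_k\|^2=\sum_j\varepsilon_j\|z_k-S_jz_k\|^2\to0.$$
Choose an infinite set $\mathcal K$ of such $k$ with $2\sum_{k\in\mathcal K}\|z_k-f_k\|\le\kappa/8$. This choice does not depend on the stages or on the $\omega_j$.

After each stage $k\in\mathcal K$, insert two intervals of time. On the first take $\beta_n=1$, and make it long enough that $\sum p_n\ge1$ over it. On the second take $\beta_n=0$, and make it long enough that $\sum q_n\ge1$ over it. Apart from these insertions, let the stages follow one another directly, starting at time zero. Both required series then diverge.

The steps in the first inserted interval fix $f_k$, so together they move $z_k$ by at most $2\|z_k-f_k\|$. The steps in the second fix $z_k$.

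Start from $x_0=z_0$. By Lemma 4.1 and nonexpansiveness, the iterate at the end of stage $k$ is within $\kappa/4$ of $z_k$, for every $k$. Hence $\langle Px_n,e_0\rangle$ does not converge. ∎

Combining Theorems 3.2 and 4.2 gives the classification.

**Corollary 4.3.** *For positive sequences $(r_n)$ and $(s_n)$, the following are equivalent.*

(a) *$\inf r_n>0$ and $\inf s_n>0$.*

(b) *The algorithm (1.1) converges weakly in every uniformly convex space, for all m-accretive $A,B$ with a common zero, all weights and all starting points.*

(c) *It converges weakly in $\ell^2$ for all subdifferentials $A,B$ of proper lower semicontinuous convex functions with a common minimizer, all weights and all starting points.*

*If $\sum\min\{1,r_n\}^2=\sum\min\{1,s_n\}^2=\infty$, the equivalence persists when* (b) *and* (c) *are restricted to weights satisfying*
$$\sum\lambda_n\min\{1,r_n\}^2=\sum\mu_n\min\{1,s_n\}^2=\infty.$$

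Our last result shows that Opial's property and Fréchet differentiability cannot simply be deleted from [21, Lemma 3.2], even for sequences generated by (1.1).

**Theorem 4.4.** *Suppose that $\inf r_n=0$. There exist a uniformly convex space isomorphic to $\ell^2$, linear m-accretive operators $A,B$, weights and a starting point such that (1.1) does not converge weakly, although every weak cluster point is a common zero.*

*Proof.* In $H=L^2(\mathbb R)$, with norm $|\cdot|$, put
$$y_\tau(\xi)=(4/\pi)^{1/4}e^{-2(\xi-\tau)^2},\qquad f_\tau=-\tfrac1{16}\cos\tau\,\partial_\tau y_\tau.$$
Direct calculation gives
$$\langle y_\tau,y_\sigma\rangle=e^{-(\tau-\sigma)^2},\qquad\langle f_\tau,y_\sigma\rangle=\tfrac18(\tau-\sigma)e^{-(\tau-\sigma)^2}\cos\tau,\qquad|f_\tau|\le\tfrac18.$$
Thus
$$R_\tau(t,y)=\big(t+\langle f_\tau,y\rangle,\ \langle y,y_\tau\rangle y_\tau\big)$$
is a linear projection on $X=\mathbb R\oplus H$.

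For arbitrary $\tau_0,\dots,\tau_l$, put $\Delta_j=\tau_j-\tau_{j-1}$ and $c_j=\exp(-\sum_{i=1}^j\Delta_i^2)$. Then
$$R_{\tau_l}\cdots R_{\tau_1}(0,y_{\tau_0})=\Big(\tfrac18\sum_{j=1}^lc_j\Delta_j\cos\tau_j,\ c_ly_{\tau_l}\Big).\tag{4.1}$$
We have
$$|\Delta_j\cos\tau_j-(\sin\tau_j-\sin\tau_{j-1})|\le\tfrac12\Delta_j^2,\qquad c_j\Delta_j^2\le c_{j-1}-c_j.\tag{4.2}$$
Summation by parts therefore bounds the sum in (4.1) by $5/2$ in absolute value. It follows that every finite product of the $R_\tau$, including the empty product, has first coordinate $t+\langle F,y\rangle$ with $|F|\le\frac18(1+\frac52)\le\frac12$.

Let $\mathcal F$ be the set of all such $F$, and define
$$\|(t,y)\|^2=|y|^2+\sup_{F\in\mathcal F}\big(t+\langle F,y\rangle\big)^2.$$
Every $R_\tau$ is a contraction for this norm. The norm is a supremum of Hilbert norms, each between $\frac12$ and $\frac32$ times the usual norm. Applying the parallelogram law to each of them gives
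$$\big\|\tfrac12(x+x')\big\|^2+\tfrac1{36}\|x-x'\|^2\le\tfrac12\|x\|^2+\tfrac12\|x'\|^2.$$
This inequality passes to $E=L^2(\Omega;X)$. Hence $E$ is uniformly convex and isomorphic to $\ell^2$.

Now take $\tau_k=\sum_{j=1}^k1/j$, $S_k=R_{\tau_k}$ for $k\ge1$, $z_0=(0,y_0)$ and $z_k=S_kz_{k-1}$. Here $c_k$ decreases to some $c_\infty>0$. By (4.1), (4.2) and summation by parts, the first coordinate of $z_k$ differs from $\frac18c_k\sin\tau_k$ by a convergent sequence. Its upper and lower limits therefore differ by $c_\infty/4$.

Apply the construction with consecutive stages, $x_0=z_0$, and $6\sum\eta_k\le c_\infty/16$. Let $g_k$ be the iterate at the end of stage $k$. Since $\|z_0\|\le2$, Lemma 4.1 gives $\|g_k-z_k\|\le c_\infty/16$. So the first coordinate of $Pg_k$ does not converge, and $(x_n)$ does not converge weakly.

It remains to locate the cluster points. Inequality (3.6) holds for arbitrary indexes, and here $\mu_n\ge1/4$. Hence $x_n-Px_n\to0$. Put $h_k=Pg_k$. Lemma 4.1 gives $h_k-S_kh_{k-1}\to0$. Since $\|S_{k+1}S_k-S_k\|\to0$, it follows that $h_k-S_{k+1}h_k\to0$.

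By Lemma 4.1 again, all iterates of stage $k+1$ are within $o(1)$ of $S_{k+1}h_k$. The second coordinate of this vector is a bounded multiple of $y_{\tau_{k+1}}$, which tends weakly to zero. Every weak cluster point thus lies in $\mathbb R\times\{0\}$, and all points of this line are common zeros. ∎

**Remark 4.5.** If $(r_n)$ may be chosen freely, take it nonincreasing and so small on each stage that every time is active. Then Theorem 4.4, and Theorem 4.2 without the condition involving $p_n,q_n$, hold with $s_n=1$ and the constant weights $\alpha_n=\beta_n=\frac12$.

## References

[1] R. Aharoni and Y. Censor, *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl. **120** (1989), 165–175.

[2] I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged) **26** (1965), 239–244.

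[3] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, 1976.

[4] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[5] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc. **74** (1968), 660–665.

[6] R. E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. **32** (1979), 107–116.

[7] R. E. Bruck, *Random products of contractions in metric and Banach spaces*, J. Math. Anal. Appl. **88** (1982), 319–332.

[8] R. E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

[9] A. Brunel and L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory **7** (1974), 294–299.

[10] J. Dye, M. A. Khamsi and S. Reich, *Random products of contractions in Banach spaces*, Trans. Amer. Math. Soc. **325** (1991), 87–99.

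[11] J. Dye, T. Kuczumow, P.-K. Lin and S. Reich, *Convergence of unrestricted products of nonexpansive mappings in spaces with the Opial property*, Nonlinear Anal. **26** (1996), 767–773.

[12] J. Dye and S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal. **18** (1992), 199–207.

[13] J. García Falset, W. Kaczor, T. Kuczumow and S. Reich, *Weak convergence theorems for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal. **43** (2001), 377–401.

[14] R. C. James, *Super-reflexive spaces with bases*, Pacific J. Math. **41** (1972), 409–419.

[15] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

[16] P.-K. Lin, *Unrestricted products of contractions in Banach spaces*, Nonlinear Anal. **24** (1995), 1103–1108.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

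[18] G. Pierra, *Decomposition through formalization in a product space*, Math. Programming **28** (1984), 96–115.

[19] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[20] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[21] Y.-H. Wang, S. Chebbi and H.-K. Xu, *Weak convergence of iterative methods for two accretive operators in Banach spaces*, J. Nonlinear Convex Anal. **16** (2015), 1937–1947.

[22] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
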